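# When Does a Minimal Sample Reach the Ceiling? Covariance Contact at Rank Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what becomes of the contact geometry of volume-sampled least squares when the sample size equals the rank. Fix a real $m\times d$ design of full column rank. For a response with positive residual loss, the contact space consists of the queries whose variance equals the universal covariance ceiling. At sizes $d<s<m$, a design with no rank-critical row is known to have at most $d$ nonzero contact spaces, and they can be listed efficiently. We show that neither conclusion extends to $s=d$. At this size, the contact space is the intersection of the spans of all row sets on which the response has no exact fit. For $2\le d\le m-2$, a design has at most $\binom{m-2}{d-1}$ nonzero contact spaces. This bound is attained if and only if $m/3\le d\le 2m/3$, and it is always sharp within a factor $\mathrm e$. We also prove that it is coNP-complete to decide whether some positive-loss response exactly attains the classical expected-loss factor $d+1$ on a given integer design.

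## 1 Introduction

Volume sampling can fit $d$ regression coefficients from only $d$ responses. The resulting interpolant is unbiased, and its expected loss is at most $d+1$ times the optimum (Dereziński & Warmuth, 2017; 2018). Equality holds when every $d$ rows are independent. Designs with repeated rows, categorical features or paired comparisons typically violate this condition. Which responses and queries reach the bound on such a design?

Anonymous (2027) answers the corresponding question at every size $d<s<m$, for designs in which no single row is needed for full rank. The covariance meets its ceiling on one of at most $d$ mutually orthogonal spaces. Contact is possible exactly when deleting two rows lowers the rank. That classification excludes the classical size $s=d$. We show that the family of contact spaces remains finite there, but can be exponentially large, and that attainment becomes computationally hard.

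We prove three results.

(i) **The rank-size contact kernel.** A query attains the ceiling exactly when every row set without an exact fit spans it. For paired comparisons on a simple 2-connected graph, this gives a two-vertex deletion test (Results 1–2).

(ii) **The number of contact spaces.** For $2\le d\le m-2$, the maximum number lies between $\mathrm e^{-1}\binom{m-2}{d-1}$ and $\binom{m-2}{d-1}$. It equals the upper value precisely when $m/3\le d\le 2m/3$ (Theorem 3). For every $d\ge3$, one $2d\times d$ design has $\binom{2d-2}{d-1}$ contact lines at size $d$ and none at size $d+1$.

(iii) **A computational lower bound.** Exact whole-query attainment is coNP-complete. It is NP-hard even to distinguish designs having only the unavoidable single-row contacts from designs on which one response attains every direction (Theorem 5).

**Relation to prior work.** The interior classification is given by Anonymous (2027) and by Rhee et al. (2026). At rank size, these papers prove the ceiling and its attainment in general position. The former also gives an example where its kernel formula fails at that size. Our kernel formula follows from the standard Cauchy–Binet calculation once the singular subsets are retained. The main work lies in the extremal designs and the hardness reduction. Appendix E credits the tools used.

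## 2 Setting and the universal ceiling

Let $X\in\mathbb R^{m\times d}$ have full column rank and rows $x_i^\top$, with $n=m-d\ge1$. For a fixed response $y$, put

$$G=X^\top X,\qquad w^*=G^{-1}X^\top y,\qquad z=y-Xw^*,\qquad L^*=\|z\|^2 .$$

The residual $z$ lies in the $n$-dimensional space $\mathcal E=\ker X^\top$. Size-$s$ volume sampling draws an $s$-set $S$ with probability proportional to $\det(X_S^\top X_S)$. Let $w_S$ be the unweighted least-squares fit on $S$. Its mean is $w^*$, and its covariance $M_s$ depends on $y$ only through $z$.

A *coloop* is a rank-critical row, that is, one whose deletion lowers the rank. We write $\delta_i$ for a coordinate vector and $t_+=\max\{t,0\}$.

### 2.1 Contact spaces

For $d\le s\le m$, the universal ceiling (Anonymous, 2027, Theorem 1) is

$$M_s\preceq\alpha_sL^*G^{-1},\qquad \alpha_s=\frac{m-s}{m-d}.$$

Define the contact space and the contact family by

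$$K_s(y)=\ker\big(\alpha_sL^*G^{-1}-M_s\big),\qquad \mathcal K_s(X)=\{K_s(y):L^*>0,\ K_s(y)\ne\{0\}\}.$$

Thus $q\in K_s(y)$ means that the variance of $q^\top w_S$ equals its ceiling. Multiplying by $G^{-1/2}$ gives the whitened contact spaces of the cited paper.

A query matrix $Z$ has *whole-query contact* if all its rows lie in $K_s(y)$. Since $\mathbb E\|Xw_S-y\|^2=L^*+\operatorname{tr}(GM_s)$, the case $Z=X$, $s=d$ reads

$$\mathbb E\|Xw_S-y\|^2=(d+1)L^*\iff K_d(y)=\mathbb R^d. \tag{1}$$

### 2.2 What holds at interior sizes?

Suppose $X$ has no coloop and $d<s<m$. Group the rows of a basis matrix of $\mathcal E$ into parallel classes. Results 3–5 of Anonymous (2027) state that $\mathcal K_s(X)$ consists of the spaces $G\ker X_{-C}$, one for each class $C$ with $|C|\ge2$. These spaces are orthogonal in the $G^{-1}$ inner product, so $|\mathcal K_s(X)|\le d$. The family is nonempty exactly when some two-row deletion lowers the rank.

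For rational data, all of this can be computed in polynomial time. We use these facts only for comparison.

## 3 Exact contact at rank size

Call a row set $I$ *inconsistent* for $y$ if $X_Iw=y_I$ has no solution.

**Theorem 1 (Rank-size contact kernel).** *For every full-column-rank $X$ and every response with $L^*>0$,*

$$\boxed{K_d(y)=\bigcap_{I\ \text{inconsistent for}\ y}\operatorname{span}\{x_i:i\in I\}.} \tag{2}$$

**Why singular subsets decide contact.** The covariance deficit is a sum over the $d$-sets that are never sampled. If such a set $S$ has rank $d-1$, it has a nonzero *normal* $\nu\in\ker X_S$ and a nonzero *dependency* $c\in\mathcal E$ supported on $S$. Both are unique up to scale. Appendix A shows that

$$q\in K_d(y)\iff(\nu^\top q)(c^\top y)=0\quad\text{for every such pair }(\nu,c). \tag{3}$$

These equations are linear in $q$ and in $y$ separately.

### 3.1 Row contacts

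If $y=\delta_i$, every inconsistent set contains $i$. Hence $x_i\in K_d(\delta_i)$. Every nonzero row that is not a coloop therefore gives a contact with positive loss.

We call $(q,y)$ a *row contact* if, for some $i$, the query is a multiple of $x_i$ and the response is a multiple of $\delta_i$ modulo $\operatorname{col}X$. The meaningful existence question at rank size is whether there are other contacts.

### 3.2 Paired comparisons

For a connected graph, the paired-comparison design predicts $w_u-w_v$ on each oriented edge $uv$, with scores summing to zero. Queries are zero-sum vectors on the vertices. A cycle is *unbalanced* if the signed sum of $y$ around it is nonzero.

**Corollary 2 (Two-vertex deletion criterion).** *Let the graph be simple and 2-connected. For $L^*>0$, the space $K_d(y)$ consists of the zero-sum vectors supported on the vertices common to all unbalanced cycles. For $u\neq v$, some positive-loss response attains the query $\delta_u-\delta_v$ if and only if $uv$ is an edge or deleting $u$ and $v$ disconnects the graph.*

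## 4 How many contact spaces can one design have?

Let $F(m,d)$ be the maximum of $|\mathcal K_d(X)|$ over real $m\times d$ designs of full column rank.

**Theorem 3 (Extremal contact count).** *For $2\le d\le m-2$,*

$$\boxed{\frac1{\mathrm e}\binom{m-2}{d-1}<F(m,d)\le\binom{m-2}{d-1}.} \tag{4}$$

*The upper bound is an equality if and only if $m/3\le d\le 2m/3$. The lower bound and the equality cases are realized by designs in which every $d+1$ rows have rank $d$.*

These designs have no coloop. When $m\ge d+3$, they also keep their rank after every two-row deletion, so their interior contact families are empty.

The upper bound comes from splitting each equation in (3) into its two factors. To approach it, both families of factors should be as independent as possible. Say that vectors in an $r$-dimensional space are *in general position* if every subfamily of at most $r$ vectors is independent.

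**Proposition 4 (Simultaneous general position).** *Let $d\ge2$, $m\ge2d$ and $h=m-\lceil m/d\rceil$. There is a full-column-rank $m\times d$ design with exactly $h$ singular $d$-sets, each of rank $d-1$, any two of which share at most $d-2$ rows. Their normals are in general position in $\mathbb R^d$, and their dependencies are in general position in $\mathcal E$.*

**Why both conditions can hold.** Normals and dependencies come from the same matrix, so they cannot be chosen separately. We specify the singular sets by a cyclic pattern and realize it twice, once for each condition. We then join the two realizations by a rational curve along which those sets stay singular. All but finitely many points of the curve satisfy both conditions. Appendices B and C give the proofs.

For $m=2d$, every nonzero contact space of this design is a line. A design with all $d$-sets nonsingular instead has $K_d(y)=\mathbb R^d$ for every response. Both keep full rank after any $d-1$ deletions. Thus ranks after deleting fewer than $m-d$ rows cannot, in general, decide whole-query contact at rank size.

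## 5 Hardness of attainment

**Theorem 5 (Full contact versus row contact).** *Among integer designs of full column rank with no coloop, given in binary, it is NP-hard to distinguish the following cases at $s=d$.*

*(a) Every contact with $q\ne0$ and $L^*>0$ is a row contact.*

*(b) Some response with $L^*>0$ has $K_d(y)=\mathbb R^d$.*

*Given rational $X$ of full column rank and rational $Z$, deciding whether some positive-loss response has whole-query contact at $s=d$ is coNP-complete, even when $Z=X$.*

By (1), exact attainability of the factor $d+1$ is coNP-complete. Deciding whether a design has any contact other than a row contact is coNP-hard. Unless P = NP, neither question has a polynomial-time test like those of Section 2.2.

The reduction uses all paired comparisons, with one extra linear constraint $o^\top w=0$ on the scores. Case (b) holds if no nonempty proper subset of the entries of $o$ sums to zero. Case (a) holds if the zero-sum subsets determine $o$ up to scale. Appendix D constructs $o$ so that one hidden Subset Sum solution moves it from the first extreme to the second.

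**Scope.** Theorem 5 concerns exact equality and uses large integers. It does not assert that approximating the covariance is hard. Outside $m/3\le d\le2m/3$, we determine $F(m,d)$ only within a factor $\mathrm e$.

**Conclusion.** Finiteness of the contact family survives at rank size. Orthogonality and the linear bound on its size do not, and efficient recognition survives only if P = NP. Removing one sampled row can change the number of contact spaces from zero to $\binom{2d-2}{d-1}$, the largest number possible for a $2d\times d$ design.

## A The rank-size kernel

### A.1 Proof of Theorem 1

Fix $q$ and consider the matrix $X+tzq^\top$. Since $X^\top z=0$, its Gram determinant is

$$\det(G+t^2L^*qq^\top)=\det G\,\big(1+t^2L^*q^\top G^{-1}q\big).$$

Its minor on a $d$-set $S$ is $\det X_S+t\,q^\top\operatorname{adj}(X_S)z_S$. Comparing coefficients of $t^2$ in the Cauchy–Binet formula gives

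$$\sum_{|S|=d}\big(q^\top\operatorname{adj}(X_S)z_S\big)^2=\det G\cdot L^*q^\top G^{-1}q.$$

A nonsingular $S$ has probability $\det(X_S)^2/\det G$ and satisfies $w_S-w^*=X_S^{-1}z_S$. These terms therefore sum to $\det G\cdot q^\top M_dq$. For singular $S$, we have $\operatorname{adj}(X_S)X_S=0$, so $z_S$ can be replaced by $y_S$. Thus

$$q^\top(L^*G^{-1}-M_d)q=\frac1{\det G}\sum_{S:\,\det X_S=0}\big(q^\top\operatorname{adj}(X_S)y_S\big)^2. \tag{5}$$

The adjugate vanishes below rank $d-1$. At rank $d-1$ it is a nonzero multiple of $\nu c_S^\top$. This proves (3).

Now $\nu^\top q=0$ says that $q$ lies in the row span of $X_S$, and $c^\top y=0$ says that $S$ is consistent. So (2) holds with the intersection restricted to $d$-sets of rank $d-1$.

To remove the restriction, let $I$ be inconsistent and let $q$ lie outside its row span. Choose a maximal independent subset $I_0\subseteq I$ and fit $y$ exactly on it. This fit misses some $i\in I$, and then $I_0\cup\{i\}$ is inconsistent. Extend $\{x_j:j\in I_0\}\cup\{q\}$ to a basis using rows of $X$. Adding those rows to $I_0\cup\{i\}$ gives an inconsistent $d$-set of rank $d-1$ whose span omits $q$. Hence $q\notin K_d(y)$. ∎

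### A.2 Proof of Corollary 2

An edge set is inconsistent exactly when it contains an unbalanced cycle. The rows of a cycle span the zero-sum vectors on its vertices. The first claim follows from (2).

If $uv$ is an edge, its row contact attains the query. If deleting $u,v$ disconnects the graph, set $y=1$ on the edges directed from $u$ into one component, and set $y=0$ elsewhere. Every cycle avoiding $u$ or $v$ is balanced. By 2-connectivity, each component has edges to both $u$ and $v$, so an unbalanced cycle exists.

Conversely, suppose every unbalanced cycle contains $u$ and $v$. Subtract an exact fit so that $y$ vanishes on all edges away from $u$. If $uv$ is not an edge and deleting $u,v$ leaves a connected graph, any two edges at $u$ lie on a cycle avoiding $v$. All edges directed out of $u$ then have the same value, so $L^*=0$. ∎

## B Upper bounds on the contact family

### B.1 Maximal products and duality

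A *contact product* is a product $U\times V$ of nonzero subspaces $U\subseteq\mathbb R^d$ and $V\subseteq\mathcal E$ on which all equations (3) hold. Equivalently, each pair $(\nu,c)$ has $\nu\perp U$ or $c\perp V$.

The members of $\mathcal K_d(X)$ correspond bijectively to the inclusion-maximal contact products. Given $U=K_d(z)\in\mathcal K_d(X)$, the product $U\times\{z'\in\mathcal E:U\subseteq K_d(z')\}$ is the unique maximal product with first factor $U$. Conversely, given a maximal product $U\times V$, choose a nonzero $z\in V$ with $c^\top z\ne0$ whenever $c\not\perp V$. Then $K_d(z)\times V$ is a contact product containing $U\times V$, so $U=K_d(z)$.

Let the *dual design* $Y$ be an $m\times n$ matrix with column space $\mathcal E$. A set $I$ is consistent for $y$ exactly when some $y-Xw$ is supported on $I^c$. This happens exactly when $Y^\top y\in\operatorname{row}Y_{I^c}$. By (2), contact means that

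$$\text{for every }I,\qquad q\in\operatorname{row}X_I\quad\text{or}\quad Y^\top y\in\operatorname{row}Y_{I^c}.$$

This condition is symmetric in the two designs. Their maximal products therefore correspond, and

$$|\mathcal K_d(X)|=|\mathcal K_n(Y)|,\qquad F(m,d)=F(m,m-d). \tag{6}$$

Also, $Y\eta$ is supported on $S$ exactly when $Y_{S^c}\eta=0$. So the singular sets of $X$ and $Y$ are complements, and $Y$ maps its normals to the dependencies of $X$.

### B.2 The binomial bound

Give a product with dimensions $(a,b)$ the weight

$$\omega(a,b)=\binom{a+b-2}{a-1}\quad(a,b\ge1),\qquad \omega(0,b)=\omega(a,0)=0.$$

For $a,b\geq1$, Pascal's rule gives

$$\omega(a-1,b)+\omega(a,b-1)\le\omega(a,b), \tag{7}$$

with equality unless $a=b=1$.

**Lemma 6.** *The maximal contact products lying in a product $U\times V$ of dimensions $(a,b)$ have total weight at most $\omega(a,b)$.*

*Proof.* Induct on $a+b$. The claim is immediate if $ab=0$ or if $U\times V$ is itself a contact product. Otherwise some equation has $\nu\not\perp U$ and $c\not\perp V$. Every contact product inside $U\times V$ then lies in $(U\cap\nu^\perp)\times V$ or in $U\times(V\cap c^\perp)$. Apply induction and (7). ∎

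Every contact product has weight at least one. Hence $|\mathcal K_d(X)|\le\omega(d,n)=\binom{m-2}{d-1}$.

### B.3 Strictness outside the middle range

By (6), it suffices to treat $m>3d$ with $d\ge2$. List the equations (3), without repetition up to scale, as $(\nu_j,c_j)$ for $1\le j\le h$.

**A zero row.** If $x_i=0$, then (2) forces $z_i=0$ in every contact product. Since $\delta_i\in\mathcal E$, this is a nontrivial condition. Lemma 6 bounds the count by $\omega(d,n-1)<\omega(d,n)$.

**Few equations.** If $h\le m-4$, impose $q\perp\nu_j$ for at most $d-2$ indices and $z\perp c_j$ for the remaining indices, at most $n-2$ in number. This gives a contact product with both dimensions at least two. A maximal product containing it has weight at least two, so the count is less than $\omega(d,n)$.

**Many equations.** Suppose there is no zero row and $h\ge m-3$. Each normal is orthogonal to at least $d$ rows, and $hd>m(d-1)$. Some nonzero row is therefore orthogonal to $d$ of the normals, which must be dependent.

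Choose a smallest index set $D$ on which the $\nu_j$ or the $c_j$ are linearly dependent. Its size satisfies $2\le r\le d<n$. Every contact product lies in one of

$$P_J=\{q:q\perp\nu_j,\ j\in J\}\times\{z\in\mathcal E:z\perp c_j,\ j\in D\setminus J\},\qquad J\subseteq D.$$

Assign $P_J$ the nominal weight $\omega(d-|J|,\,n-r+|J|)$. By (7), these weights sum to at most $\omega(d,n)$. By minimality of $D$, they are the actual weights except for $P_D$ when the $\nu_j$ are dependent, and for $P_\varnothing$ when the $c_j$ are dependent.

If the $\nu_j$ are dependent, any $r-1$ of them span the same space. Then $P_D$ contains the $r$ products with $|J|=r-1$, each of weight $\mu=\omega(d-r+1,n-1)>0$. The actual weight of $P_D$ exceeds its nominal weight by $\mu$. Discarding those $r$ products gives a net saving of $(r-1)\mu$.

If the $c_j$ are dependent, the same argument absorbs the products with $|J|=1$ into $P_\varnothing$. It saves $(r-1)\,\omega(d-1,n-r+1)>0$. If both families are dependent, then $r\ge3$ because the equations are distinct, so the two discarded groups are disjoint.

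In each case the remaining products have total weight less than $\omega(d,n)$. Lemma 6 completes the proof. ∎

## C The extremal designs

### C.1 Realizing prescribed singular sets

Let $2\le r<m$. Call a family of $r$-subsets $H_1,\dots,H_h\subseteq[m]$ *admissible* if any $t\ge2$ of them have at most $(r-t)_+$ common elements. A *realization* is an $m\times r$ matrix whose singular $r$-sets are exactly the $H_j$.

In a realization, replacing one element of $H_j$ by an outside element gives a nonsingular set. Consequently the matrix has full rank, any $r-1$ rows of $H_j$ are independent, and

$$x_i\perp\nu_j\iff i\in H_j. \tag{8}$$

**Lemma 7.** *Every admissible family has a realization whose normals are in general position.*

*Proof.* Put $J_i=\{j:i\in H_j\}$. Admissibility with $t=r$ gives $|J_i|\le r-1$. Take indeterminate vectors $\nu_1,\dots,\nu_h$ of length $r$, together with $r-1-|J_i|$ auxiliary vectors for each $i$. Define $x_i$ as the generalized cross product of the $\nu_j$, $j\in J_i$, and its auxiliary vectors. It is polynomial in these vectors and orthogonal to each. Thus every $H_j$ is singular.

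Let $S$ be any other $r$-set. We show that $\det X_S$ is a nonzero polynomial. Index the coordinates of $\mathbb R^r$ by $S$, and choose $\nu_j$ generically with support $S\setminus H_j$. For $t\le r$, any $t$ of these supports have a union of size at least $t$. This follows from $S\ne H_j$ when $t=1$ and from admissibility otherwise. By Hall's theorem, the $\nu_j$ are in general position.

For $i\in S$, the vectors $\nu_j$ with $j\in J_i$ are then independent and lie in $\delta_i^\perp$. Choose the auxiliary vectors to complete them to a basis of $\delta_i^\perp$. This makes $x_i$ a nonzero multiple of $\delta_i$, so $\det X_S\ne0$.

A generic real choice of all the vectors makes these finitely many determinants nonzero and puts the normals in general position. ∎

### C.2 A cyclic family

Let $d\ge3$ and $m\ge2d$. Put

$$k=\lceil m/d\rceil,\qquad h=m-k,\qquad u=kd-m.$$

Then $0\le u\le d-1$ and $h+u=k(d-1)$. Also $u=0$ when $k=2$. Hence

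$$h\ge\max\{2,k-1\}\,(d-1). \tag{9}$$

Write the word $1\,2\cdots k$ a total of $d-1$ times. Cut the result into $h$ consecutive blocks, the first $u$ of length two and the rest of length one. Regard the blocks as sets of letters $B_j$, indexed cyclically by $j\in\mathbb Z_h$. They have three properties.

- **(B1)** Each letter lies in exactly $d-1$ blocks.
- **(B2)** $B_j\not\subseteq B_{j+1}$. For $k=2$ the singletons alternate. For $k\ge3$ the last letter of $B_j$ differs from the next two letters.
- **(B3)** Two distinct letters share at most $d-2$ blocks. Indeed, if $u=d-1$, the first two blocks are different pairs.

Index the $m$ rows by the $h$ *positions* in $\mathbb Z_h$ and, separately, the $k$ letters. Define

$$W_j=\{j,j+1,\dots,j+d-1-|B_j|\}\subseteq\mathbb Z_h,\qquad H_j=W_j\cup B_j.$$

Each $H_j$ has $d$ elements.

Suppose several windows $W_j$ contain a common position $i$. Lift their indices to integers $i-d+2\le j_1<\dots<j_t\le i$. Then

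$$j_b-1\in W_{j_a}\ \text{ for }a<b,\qquad j_b-1\notin W_{j_b}. \tag{10}$$

**Lemma 8.** *Both the family $(H_j)$ and the family of its complements are admissible.*

*Proof.* We must show that any $t\ge2$ of the sets have an intersection of size at most $(d-t)_+$ and a union of size at least $\min\{m,d+t\}$.

*Pairs.* If two windows are disjoint, the two sets share only letters. They share at most $d-2$, trivially for $d\ge4$ and by (B3) for $d=3$. Otherwise one window contains the start of the other, say $j+a\in W_j$ with $1\le a\le d-2$. By (9), the positions $j,\dots,j+a-1$ lie in $W_j\setminus W_{j+a}$. If $a=1$, (B2) supplies a further letter. Thus $|H_j\setminus H_{j+a}|\ge2$. This proves both bounds for $t=2$.

*Intersections.* If the windows share a position, order them as in (10). The first two sets share at most $d-2$ elements, and each later set removes another element. If the windows share no position, the intersection consists of at most two letters. One common letter forces $t\le d-1$ by (B1), and two force $t\le d-2$ by (B3).

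*Unions.* If the windows miss a position, cut the cycle there and order them by starting point. The last two sets cover at least $d+2$ elements. Each earlier set adds its own starting point, giving at least $d+t$. Now suppose the windows cover all positions. If no letter is missed, the union has size $m$. Otherwise (B1) gives $t\le h-d+1$, and the union has size at least $h+1\ge d+t$. ∎

### C.3 Proof of Proposition 4

For $d=2$, take $\lfloor m/2\rfloor$ pairwise nonparallel rows, each twice. If $m$ is odd, add one row in a new direction. The normals are pairwise independent, and the dependencies have disjoint supports.

Let $d\ge3$. Lemmas 7 and 8 give a realization $X^0$ of $(H_j)$ whose normals are in general position. Apply the same lemmas to the complements and take the dual design. This gives a realization $X^1$ of $(H_j)$ whose dependencies are in general position. Write $x_i^0,\nu_j^0$ and $x_i^1,\nu_j^1$ for the rows and normals of the two designs.

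Define $X(\tau)$ in three steps.

1. For each letter $\ell$, set $x_\ell(\tau)=(1-\tau)x_\ell^0+\tau x_\ell^1$.
2. Obtain $\nu_j(\tau)$ by projecting $(1-\tau)\nu_j^0+\tau\nu_j^1$ onto the orthogonal complement of $\{x_\ell(\tau):\ell\in B_j\}$.
3. For each position $i$, obtain $x_i(\tau)$ by projecting $(1-\tau)x_i^0+\tau x_i^1$ onto the orthogonal complement of $\{\nu_j(\tau):i\in W_j\}$.

At $\tau=0$ and $\tau=1$, each family in steps 2 and 3 is independent. In step 2, it consists of at most $2\le d-1$ rows of $H_j$. In step 3, order the normals as in (10). Pair a vanishing linear combination with the rows $x_{j_t-1},\dots,x_{j_1-1}$ in turn. By (8), its coefficients vanish one after another.

The Gram-matrix formula for orthogonal projection therefore defines rational functions of $\tau$ with no pole at $0$ or $1$. They satisfy $X(0)=X^0$ and $X(1)=X^1$. By construction, $\nu_j(\tau)$ is orthogonal to every row in $H_j$, so $\det X(\tau)_{H_j}$ vanishes identically. Let $c_j(\tau)$ be a fixed row of $\operatorname{adj}(X(\tau)_{H_j})$ that is nonzero at $\tau=1$, extended by zeros.

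At $\tau=0$, all other $d$-sets are nonsingular and the normals are in general position. At $\tau=1$, the dependencies are in general position. These conditions assert that finitely many determinants, each rational in $\tau$, are nonzero. They hold together for all but finitely many $\tau$. ∎

### C.4 Completion of Theorem 3

By (6), assume $m\ge2d$. Take the design of Proposition 4 and put $k=\lceil m/d\rceil$. For a nonzero residual, let $J(z)=\{j:c_j^\top z\ne0\}$. By (3),

$$K_d(z)=\{\nu_j:j\in J(z)\}^\perp.$$

Since the dependencies are in general position, a set $J$ occurs exactly when $h-|J|\le n-1$. Since the normals are in general position, its contact space is nonzero exactly when $|J|\le d-1$, and that space then determines $J$. As $h-n+1=d+1-k$,

$$|\mathcal K_d(X)|=\sum_{j=(d+1-k)_+}^{d-1}\binom{m-k}{j}. \tag{11}$$

For $k=2$, this is $\binom{m-2}{d-1}$, and all the spaces are lines. For $k=3$, Pascal's rule gives the same value. These cases cover $2d\le m\le3d$.

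For $k\ge4$, the last two terms of (11) sum to $\binom{h+1}{d-1}$. By (9),

$$\frac{\binom{m-2}{d-1}}{\binom{h+1}{d-1}}=\prod_{i=h+2}^{m-2}\frac{i}{i-d+1}\le\left(1+\frac1{k-2}\right)^{k-3}<\mathrm e.$$

Finally, no two singular sets differ by a single exchange, either in this design or in its dual. Every set with one more row than the column rank therefore contains a basis. Together with Appendix B, this proves Theorem 3. ∎

## D Proof of the hardness theorem

Subset Sum asks whether some subset of given positive integers $a_1,\dots,a_N$ sums to a given positive integer $T$. It is NP-complete (Karp, 1972). After doubling, assume that all these numbers are even. For a vector $b$, write $b(S)=\sum_{i\in S}b_i$.

### D.1 Amplifying one solution

**Lemma 9.** *In polynomial time one can construct $o\in\mathbb Z^p$, with zero sum and at least seven nonzero entries, such that the following hold.*

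*(i) If the instance has no solution, then $o(S)\ne0$ for every nonempty proper $S\subset[p]$.*

*(ii) If it has a solution, then every $b\in\mathbb R^p$ with $b(S)=0$ whenever $o(S)=0$ is a multiple of $o$.*

*Proof.* **A base multiset.** Put $Q=T+2+\max_i a_i$. Let $\mathcal X$ be the closure of $\{0,1,a_1,\dots,a_N,Q\}$ under $x\mapsto\lfloor x/2\rfloor$ and $x\mapsto\lceil x/2\rceil$. Each starting number contributes at most two values per halving level, so $\mathcal X$ has polynomial size. Each $x\ge2$ in $\mathcal X$ is a sum $x'+x''$ of two smaller members.

Let the multiset $\mathcal U$ contain the items $1,a_1,\dots,a_N$ and three copies of $Q+x$ for each $x\in\mathcal X$. Its total $\Lambda$ exceeds $12Q$. Let $\mathcal L$ be the set of sums of one or two items. These sums are at most $4Q$. We need two properties.

**(U1)** *If some items sum to $T$ or $T+1$, the instance has a solution.* None of these items can be as large as $Q$. The chosen $a_i$ therefore have an even sum between $T-1$ and $T+1$, which must be $T$.

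**(U2)** *Suppose $f:\mathcal U\to\mathbb R$ gives equal totals to any two sets of one or two items having equal sums. Then $f$ is proportional to item value.* First, $f$ depends only on the value. Put $g(x)=f(Q+x)-f(Q)$. The identity

$$(Q+x)+Q=(Q+x')+(Q+x'')$$

gives $g(x)=g(x')+g(x'')$. By induction, $g(x)=\kappa x$ on $\mathcal X$, where $\kappa=g(1)$. Comparing two items $Q$ with the item $2Q$ gives $f(Q)=\kappa Q$. Comparing the pair $x,Q$ with the item $Q+x$ gives $f(x)=\kappa x$ for $x\in\{1,a_1,\dots,a_N\}$.

**The vector.** Take a *low* copy $\mathcal U$ and a *high* copy $\Lambda\mathcal U$ of the items. Define

$$\mathcal T=\{\Lambda T+\ell:\ell\in\mathcal L\cup\{\Lambda\}\}\ \cup\ \{T+\Lambda\ell:\ell\in\mathcal L\},\qquad R=T+\Lambda^2.$$

Every $t\in\mathcal T$ satisfies $t<5Q\Lambda<R/2$. The entries of $o$ are the low and high items, the numbers $R-t$ for $t\in\mathcal T$, the number $-R$, and a last entry that makes the total zero.

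**Proof of (i).** Suppose a nonempty proper subset has zero sum. Passing to its complement if needed, assume that it omits the last entry. It must contain $-R$ and at most one entry $R-t$. Its low and high items therefore sum to a member of $\mathcal T\cup\{R\}$.

Write this sum as $\sigma+\Lambda\sigma'$, where $\sigma,\sigma'\in[0,\Lambda]$ are subset sums of $\mathcal U$. If it is congruent to $T$ modulo $\Lambda$, then $\sigma=T$. Otherwise it lies in $(\Lambda T,\Lambda T+\Lambda]$, and $\sigma'\in\{T,T+1\}$. In either case (U1) gives a solution.

**Proof of (ii).** Let $\mathcal A$ be a solution. Any item set with sum $t\in\mathcal T$ becomes zero-sum when $R-t$ and $-R$ are added. Two item sets with the same sum $t\in\mathcal T$ therefore have equal $b$-totals.

Adding the high copy of $\mathcal A$ to one or two low items gives a sum in $\mathcal T$. By (U2), $b=\kappa o$ on the low items for some $\kappa$. Adding the low copy of $\mathcal A$ to one or two high items likewise gives $b=\kappa'o$ on the high items.

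The high copy of $\mathcal A$ can be completed to the sum $\Lambda T+\Lambda$ in two ways: add all low items, or add the high copy of the item $1$. Hence $\kappa=\kappa'$.

The low copy of $\mathcal A$ and all high items sum to $R$, so $b=\kappa o$ at the entry $-R$. Every $t\in\mathcal T$ has been exhibited as an item sum, so the same holds at each entry $R-t$. Finally, $b([p])=0$ determines the last entry. ∎

### D.2 The regression design

Take one row for each edge $uv$ of the complete graph on $[p]$. It predicts $w_u-w_v$ on the coefficient space

$$\mathcal W=\{w\in\mathbb R^p:\mathbf 1^\top w=o^\top w=0\}.$$

A basis of $\mathcal W$ consisting of integer vectors can be computed in polynomial time. It gives an integer design of full column rank, with $m=\binom p2$ and $d=p-2$. Every edge lies on a triangle, so there is no coloop. Queries are represented by zero-sum vectors $b\in\mathbb R^p$, taken modulo multiples of $o$.

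For $\phi\in\mathbb R^p$, write $(\nabla\phi)_{uv}=\phi_u-\phi_v$. This response has positive loss exactly when $o^\top\phi\ne0$. The score vectors that fit it on an edge set $I$ differ from $\phi$ by a constant on each component of the graph $([p],I)$. Therefore, when $o^\top\phi\ne0$,

$$I\text{ is inconsistent for }\nabla\phi\iff o(C)=0\text{ for every component }C\text{ of }([p],I). \tag{12}$$

**No solution gives case (b).** By Lemma 9(i) and (12), every inconsistent set for $y=\nabla o$ connects all vertices. Its rows span every query. Theorem 1 gives $K_d(\nabla o)=\mathbb R^d$.

**A solution gives case (a).** First suppose that $b$ is in contact with $\nabla\phi$, where $o^\top\phi\ne0$. For any $S$ with $o(S)=0$, the edges not crossing between $S$ and $S^c$ form an inconsistent set by (12). Every query in their span has $b(S)=0$. By Lemma 9(ii), $b$ is a multiple of $o$, which represents the zero query. Thus

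$$K_d(\nabla\phi)=\{0\}\quad\text{whenever }o^\top\phi\ne0. \tag{13}$$

Now let a nonzero query be in contact with a positive-loss response $y$. By (13), $y$ is not of the form $\nabla\phi$, so some triangle is unbalanced. By (2), the query has a representative supported on each unbalanced triangle. Two such representatives differ by a multiple of $o$ with at most six nonzero entries, so they coincide. Call this representative $b$, and choose two vertices $u,v$ in its support. Every unbalanced triangle contains both.

Pick a third vertex and subtract some $\nabla\phi$ so that $y$ vanishes on all edges at that vertex. The balanced triangles through it force every other edge value to vanish, except possibly on $uv$. Hence

$$y=\nabla\phi+\lambda\delta_{uv},\qquad\lambda\ne0.$$

All triangles containing $uv$ are unbalanced, so $b$ is a multiple of $\delta_u-\delta_v$, the row indexed by $uv$. This query is in contact with $\delta_{uv}$ by Section 3.1. By linearity of (3), it also satisfies the contact equations for $\nabla\phi$. Equation (13) then forces $o^\top\phi=0$, so $\nabla\phi\in\operatorname{col}X$. The contact is a row contact.

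Case (a) excludes whole-query contact for $Z=X$, because finitely many row lines cannot cover $\mathbb R^d$. This proves the hardness claims.

### D.3 Membership in coNP

By (5), the residuals with whole-query contact are the solutions of

$$X^\top z=0,\qquad Z\operatorname{adj}(X_S)z_S=0\quad\text{for every singular }d\text{-set }S.$$

If only $z=0$ solves this system, then at most $n$ singular sets already force that conclusion. These sets certify non-attainment, and Gaussian elimination checks the certificate in polynomial time. This completes the proof of Theorem 5. ∎

## E Relation to prior work

**Volume sampling.** The factor $d+1$ and its general-position equality case are due to Dereziński & Warmuth (2017; 2018). Kassel & Lévy (2022) compute related variances by Cramer's rule and a Cauchy–Binet identity, and trace that calculation to Ermakov and Zolotukhin. Identity (5) uses the same method. The contact question and the interior classification come from Anonymous (2027) and Rhee et al. (2026).

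**Matroids and general position.** The rank-one matrices $\nu c^\top$ arise as conormal vectors of matroid varieties. Pratt (2026) studies them and the dependencies among their two families of factors. The number $\binom{m-2}{d-1}$ is the degree of the Segre variety $\mathbb P^{d-1}\times\mathbb P^{n-1}$, and Lemma 6 is an elementary instance of the refined Bézout bound (Fulton, 1998, §12.3). The use of Hall's theorem in Lemma 7 follows the theory of MDS matrices with prescribed zeros (Dau et al., 2014). Theorem 3 adds the determination of when equations coming from a single design can reach the Bézout bound. Vertices common to all unbalanced cycles were studied by Zaslavsky (1987).

**Complexity.** Detecting a singular $d$-set is NP-hard (Khachiyan, 1995). This does not settle attainment, since a design with singular sets may still have a response with $K_d(y)=\mathbb R^d$. In matroid terms, such a response makes $[X\ y]$ an erection of $X$ (Crapo, 1970). Zero-sum subsets define the resonance arrangement, whose relation to the vectors $\delta_u-\delta_v$ and to Subset Sum is discussed by Gutekunst et al. (2019). Lemma 9 supplies the further step needed here, in which one solution produces enough zero-sum subsets to determine the whole vector up to scale.
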